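# Nonparametric Sparsity with More Variables than Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosasco, Villa, Mosci, Santoro and Verri proposed to select variables in kernel regression by penalizing the norms of the partial derivatives on the training set. We ask which variables this estimator selects when the dimension $d$ is much larger than the sample size, and we answer the question for the Gaussian kernel. Up to an explicit error, and for all regularization parameters giving a sparse solution, the estimator thresholds a marginal score. The score combines the covariance between the output and a variable with the covariance between their squares. For instance, with inputs uniform on a cube, the method recovers the variables of a pure interaction of any fixed order from $O(\log d)$ samples. We find the sharp sample complexity for weak signals, and we exhibit relevant variables that score below all the irrelevant ones. If the derivatives are measured at unlabeled points instead, the squares disappear and the method reduces to correlation screening.

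## 1 Introduction

Variable selection is most needed when the variables outnumber the examples. For linear models this regime is well understood: under suitable conditions, $\ell^1$ regularization finds a few relevant variables among $d$ from a number of samples logarithmic in $d$. Nonlinear dependence is harder to detect. A product of independent centered variables, for example, is uncorrelated with each of its factors.

The method of Rosasco et al. [1], called DENOVAS, extends $\ell^1$ regularization to such problems. It adds to kernel ridge regression the sum of the empirical norms of the partial derivatives, and discards a variable when its derivative vanishes on the training set. The method was motivated by data with thousands of variables, but its selection theory keeps $d$ fixed while the sample size $n$ grows. The dependence on $d$ and on the sparsity was left open.

In this paper we study the opposite regime, $n\ll d$. There are good reasons to expect little from the method there. Kernel matrices are then essentially linear [8], and kernel ridge regression needs about $d^k$ samples to fit an interaction of order $k$ [9]. Moreover, the Gaussian reproducing kernel Hilbert space (RKHS) contains no nonzero function that ignores a variable. Nevertheless, we show that DENOVAS detects nonlinear dependence, and we identify the statistic it uses.

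We proceed in three steps. First, we prove a deterministic theorem describing the selected set through an explicit score. Second, we show that the nonlinear part of the score is lost if the loss and the penalty are evaluated at different points. Third, we determine which variables are recovered from random samples, and how many samples this takes.

Section 2 gives the setting and related work, and Section 3 introduces the score and summarizes the results. Section 4 contains the deterministic analysis and Section 5 its statistical consequences. Section 6 discusses open questions. The proofs are in the appendices.

## 2 Problem Setting and Previous Work

We observe inputs $x_1,\dots,x_n\in\mathbb R^d$ and outputs $\mathbf y=(y_1,\dots,y_n)$. Throughout, the sample mean has been subtracted from the outputs. We write $\mathbf X$ for the $n\times d$ input matrix and $\mathbf x^a$ for its $a$-th column. For $v\in\mathbb R^n$, we let $\bar v$ be its mean and set $\|v\|_n^2=\frac1n\sum_i v_i^2$. An unmarked norm is the Euclidean or the operator norm.

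Let $\mathcal H$ be the RKHS of the kernel $k(x,x')=\exp(-\|x-x'\|^2/2\sigma^2)$, and let $\hat D_af=(\partial_af(x_i))_{i=1}^n$. For $\tau,\nu>0$, the estimator $\hat f$ of [1] is the unique minimizer in $\mathcal H$ of

$$
\frac1n\sum_{i=1}^n(y_i-f(x_i))^2+\tau\Big(2\sum_{a=1}^d\|\hat D_af\|_n+\nu\|f\|_{\mathcal H}^2\Big).\tag{1}
$$

The selected set is $\hat R=\{a:\hat D_a\hat f\ne0\}$. For random data, $f_\rho$ denotes the regression function and $R_\rho$ the set of variables on which it depends. Our question is the following.

*When $d$ is much larger than $n$, which property of a variable decides whether it belongs to $\hat R$?*

**Derivative based selection.** It is proved in [1] that, for fixed $d$, the set $\hat R$ asymptotically contains the relevant variables of a risk minimizer in $\mathcal H$, which is assumed to exist. Group and elastic net variants appear in [2]. Follain and Bach [3] point out the lack of sparse functions in the RKHS, regard derivatives at the data points as a limitation, and build penalties from Hermite expansions. He, Wang and Lv [4] obtain selection consistency by thresholding the derivative norms of kernel ridge regression. We know of no earlier description of $\hat R$ for $d\gg n$.

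**Kernel methods and interactions.** Nonconvex kernel objectives recover main effects and hierarchical interactions with a sample size logarithmic in $d$ [5, 6]. For pure interactions of order $k$, the guarantee in [6] needs $d^{2(k-1)}\log d$ samples. The guarantee for iteratively reweighted kernel machines [7] needs slightly more than $d^{k-1}$. These results also cover parities of binary variables, which our positive results do not.

**Screening and transformed outputs.** Ranking variables by their correlation with the output is sure independence screening [10]. The idea of detecting interactions by correlating squared outputs with squared inputs is the *interaction pursuit* of Fan, Kong, Li and Lv [11], which already works with logarithmically many samples. Our contribution is to show that the minimization of (1) computes a statistic of this kind by itself.

A related effect is known for neural networks. Gradient queries for the square loss are only as powerful as correlational queries, and have complexity of order $d^k$ on a pure interaction [12]. Reusing a batch of samples can overcome such barriers [13]. In (1) each sample is also used twice, although the problem is convex and no training dynamics are involved.

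## 3 Selection Beyond Correlations

### 3.1 A Marginal Score

Suppose that the variables are standardized and that the kernel width is comparable to the distances between inputs, so that $\sigma^2\approx d/u$ for a constant $u>0$. For each variable, form the products $z_i^a=y_i(x_i^a-\bar x^a)$. Their mean $\bar z^a$ is the sample covariance between the variable and the output. We define the *score* $\hat s_a\ge0$ by

$$
\hat s_a^2=(\bar z^a)^2+\theta^2\,\frac1n\sum_{i=1}^n(z_i^a-\bar z^a)^2,
\qquad
\theta=\frac{u}{e^u-1+u}.\tag{2}
$$

The nearest neighbor rule used for the real data in [1] gives $\sigma^2\approx2d$ in our regime. This corresponds to $u=1/2$ and $\theta\approx0.435$.

Informally, the score arises as follows. A sparse solution is nearly flat at every training point, and each constraint $\partial_af(x_i)=0$ has a Lagrange multiplier. When the points are nearly equidistant, this multiplier has two parts. One is common to all points and proportional to $\bar z^a$, and the other is proportional to $z_i^a$. A variable is selected when the norm of its multipliers reaches a fixed bound, and taking this norm squares the products $z_i^a$.

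**Remark 1 (The ideal penalty).** The norm $\|\hat D_af\|_n$ was introduced as an estimate of the $L^2$ norm of $\partial_af$ under the input distribution. If that distribution has a density, the ideal penalty keeps either all variables or none. Indeed, functions in $\mathcal H$ are analytic and vanish at infinity, so $\partial_af=0$ almost surely forces $f=0$.

### 3.2 Main Results

1. If the inputs are nearly orthogonal and have nearly equal norms, a sparse set $\hat R$ is obtained by thresholding the scores (2), up to a small error. The threshold is an explicit function of $\tau$ and $\nu$ (Theorem 1).

2. If the derivatives are measured at unlabeled points, the same statement holds with $\theta$ replaced by $0$ in (2) and a different threshold (Theorem 2).

3. Let $f_\rho$ be a fixed multilinear function of independent uniform inputs. For suitable parameters, $\hat R=R_\rho$ with high probability whenever $C\log d\le n\le d/C$. On a pure interaction, the version using unlabeled points fails for all parameters when $1\ll n\ll\sqrt d$ (Theorem 3 and Corollary 1).

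4. For weak signals, exact selection has a sharp threshold in $n$ with an explicit constant (Theorem 4). The threshold is logarithmic in $d$, but it can be quadratic in the number of relevant variables.

## 4 Analysis of the Regularized Solution

### 4.1 Basic Assumptions

Fix $u>0$. No randomness is involved in this section.

- **[A1]** $|x_i^a|\le L$ and $|y_i|\le M$ for all $i,a$, and $\sum_iy_i=0$.
- **[A2]** The Gram matrix $\Gamma=\sigma^{-2}\mathbf X\mathbf X^T$ satisfies $\|\Gamma-uI\|\le\epsilon$.

Both $\hat R$ and the scores are invariant under translations of the inputs, so the assumptions need only hold for some choice of origin. For independent, bounded, standardized variables and $\sigma^2=d/u$, one can take $\epsilon$ of order $\sqrt{n/d}$ with high probability.

Put $\kappa=e^{-u}$ and $c=u/(e^u-1)$. Then $0<c<1$, $\theta=c/(1+c)$ and $u\kappa=c(1-\kappa)$. We define the threshold

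$$
t=(1-u\theta)\,\tau+\frac{(1-\kappa)(1-u\theta-c)}{n\nu}.\tag{3}
$$

Both terms are positive, because $2\sinh(u/2)>u$ gives

$$
1-u\theta-c=\frac{(e^u-1)^2-u^2e^u}{(e^u-1)(e^u-1+u)}>0.
$$

### 4.2 An Exact Selection Rule

The functional $f\mapsto\partial_af(x_i)$ is represented in $\mathcal H$ by $x\mapsto\sigma^{-2}(x^a-x_i^a)k(x,x_i)$. As in [1], the Euler equation for (1) therefore says that $f=\hat f$ if and only if

$$
f(x)=\sum_{i=1}^n\big(\alpha_i+\sigma^{-2}\langle b_i,x-x_i\rangle\big)\,k(x,x_i)\tag{4}
$$

for coefficients $\alpha_i\in\mathbb R$ and $b_i\in\mathbb R^d$ satisfying

$$
F+\lambda\alpha=\mathbf y,\qquad \mathbf b^a=-\frac{v_a}{n\nu}\quad(a=1,\dots,d).\tag{5}
$$

Here $\lambda=n\tau\nu$, $F=(f(x_i))_i$ and $\mathbf b^a=(b_i^a)_i$. The dual vectors must satisfy $\|v_a\|_n\le1$, and $v_a=\hat D_af/\|\hat D_af\|_n$ whenever $\hat D_af\neq0$.

For distinct inputs, the matrix $K_{li}=k(x_l,x_i)$ is positive definite. To any function of the form (4) we associate the $n\times n$ matrices

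$$
T_{li}=\alpha_i+\sigma^{-2}\langle b_i,x_l-x_i\rangle,\qquad
W=K^{-1}\big(\operatorname{Diag}F-K\circ T\big),\tag{6}
$$

where $\circ$ is the entrywise product. Since $F=(K\circ T)\mathbf 1$, we have $W\mathbf 1=0$.

**Proposition 1.** *Suppose that the inputs are distinct, and let $W$ be associated to $\hat f$. Then $a\in\hat R$ if and only if $\|W\mathbf x^a\|_n>1/(n\nu)$.*

Thus a single quadratic form, applied to the columns of the data, decides which variables are kept. The underlying structure of kernel derivatives has been used for fast Gaussian process inference in [14].

### 4.3 The Selected Set in High Dimension

The matrix $W$ depends on the unknown solution. Our main theorem removes this dependence.

**Theorem 1.** *There are $C,\delta_0>0$, depending only on $u$, with the following property. Assume A1 and A2, and let $m\ge0$ be an integer such that*

$$
\delta:=\epsilon+\frac1n+\frac{L^2mn}{\sigma^2}\le\delta_0 .
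$$

*Set $\omega=CML\delta$. Let $\tau,\nu>0$ be such that either $|\hat R|\le m$, or at most $m$ variables satisfy $\hat s_a>t-\omega$. Then*

$$
\{a:\hat s_a>t+\omega\}\subseteq\hat R\subseteq\{a:\hat s_a>t-\omega\}.\tag{7}
$$

The proof, given in Appendix A, views (6) as an equation for $W$ and solves it approximately in operator norm. The main difficulty is to control the fitted values at every training point rather than on average. We do so by subtracting the radial derivative from the function, which cancels the linear term in the expansion of the kernel.

We add three remarks. First, the statement is uniform in $\tau$ and $\nu$, so they may be chosen from the data. Second, the proof gives $\big|\,t\|v_a\|_n-\hat s_a\big|\le\omega$ for discarded variables, so the dual norms used for selection in [1] are essentially the scores. Third, it gives $\max_i|\hat f(x_i)|\le CM/(n\nu t)$. For fixed $\tau$ and $\nu$ the fitted values thus tend to zero, and prediction is left to the refitting step used in [1].

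### 4.4 Derivatives at Unlabeled Points

The penalty needs no labels, and a semi-supervised extension is suggested in [1]. Let $x_1',\dots,x_n'$ be additional inputs. Define $\hat R'$ in the same way as $\hat R$, with $\hat D_af$ replaced everywhere by $(\partial_af(x_i'))_{i=1}^n$.

**Theorem 2.** *Suppose that A1 and A2 hold for the $2n$ inputs together. Then Theorem 1 holds for $\hat R'$, with the scores and threshold*

$$
\hat s_a'=\Big|\frac1n\sum_{i=1}^ny_ix_i^a\Big|,\qquad t'=\tau+\frac{1-\kappa-u\kappa}{n\nu}.
$$

For random inputs, the two penalties have the same distribution at every fixed $f$. Yet only the one evaluated on the training set sees the squared outputs.

## 5 Consistency for Variable Selection

We now take $\sigma^2=d/u$, draw $n$ independent copies of a pair $(X,Y)$, and center the sampled outputs.

- **[A3]** $|Y|\le M$ and $|X^a|\le L$. Each $X^a$ has mean zero and variance one. The variables can be partitioned into mutually independent blocks of size at most $r$.

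With $\tilde Y=Y-\mathbb EY$, the population version of (2) is $s_a^2=\theta^2\operatorname{Var}Y+G_a$, where

$$
G_a=(1-\theta^2)\operatorname{Cov}(Y,X^a)^2+\theta^2\operatorname{Cov}\big(\tilde Y^2,(X^a)^2\big).\tag{8}
$$

We call $G_a$ the *gain* of the variable. It vanishes if $X^a$ is independent of $Y$.

### 5.1 Selection Properties

**Theorem 3.** *Under A3 there is a constant $C_1=C_1(u,L,M)$ with the following property. Let $m\ge1$ be an integer, let $\Delta,\eta\in(0,1]$, and suppose that*

$$
\frac{C_1}{\Delta^2}\log\frac{2d}{\eta}\le n\le\frac d{C_1}\min\Big\{\frac{\Delta^2}r,\frac\Delta m\Big\}.\tag{9}
$$

*Then, with probability at least $1-\eta$,*

$$
\{a:s_a^2>t^2+\Delta\}\subseteq\hat R\subseteq\{a:s_a^2>t^2-\Delta\}
$$

*simultaneously for all $\tau,\nu$ for which $\hat R$ or the set on the right has at most $m$ elements.*

The method therefore ranks the variables by their gains. For multilinear functions, that is, functions affine in each variable separately, the gain involves exactly the measure of importance proposed in [1].

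**Corollary 1.** *Let the $X^a$ be i.i.d., bounded and symmetric, with variance one and $\mu_4=\mathbb E(X^a)^4>1$. Let $Y$ be $f_\rho(X)$ plus independent, bounded, centered noise, where $f_\rho$ is a nonconstant multilinear function. Then*

$$
G_a=(1-\theta^2)\big(\mathbb E\,\partial_af_\rho\big)^2+\theta^2(\mu_4-1)\,\mathbb E\big[(\partial_af_\rho)^2\big].\tag{10}
$$

*Keep $f_\rho$ and the laws of $X^a$ and of the noise fixed as $d$ grows.*

1. *There are a constant $C_2$ and a nondegenerate interval, both independent of $n$ and $d$, such that the following holds if $C_2\log d\le n\le d/C_2$. With probability at least $1-1/d$, we have $\hat R=R_\rho$ whenever $t$ lies in that interval.*
2. *Suppose that $\mathbb E\,\partial_af_\rho=0$ for some $a\in R_\rho$, and let the $x_i'$ be independent copies of $X$, independent of the training set. If $n\to\infty$ and $n=o(\sqrt d)$, the probability that $\hat R'=R_\rho$ for some $\tau,\nu$ tends to zero.*

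Both parts apply to $f_\rho(x)=x^1x^2\cdots x^k$ for every $k\ge2$. The order $k$ affects the constant $C_2$, but not the dependence on $d$. For Gaussian inputs and pairwise interactions, the covariance of squares in (10) is computed in [11, Proposition 1].

In the following examples the $X^a$ are independent and uniform on $[-\sqrt3,\sqrt3]$.

**Example 1 (The polynomial benchmarks).** One of the three polynomial models used to compare methods in [1] is multilinear. The other two are $\sum_{a\le4}(x^a)^2$ and $(x^1x^2x^3)^2$. For a relevant variable, the covariance of squares in (8) equals $\frac{16}{35}$ and $(\frac95)^2\cdot\frac{72}{35}-\frac85$, respectively. Both numbers are positive. With independent bounded noise, all three supports are thus recovered from $O(\log d)$ samples.

**Example 2 (A relevant variable with the lowest score).** Let $Y=\psi(X^1)$, where $\psi\ne0$ is smooth, even, supported in $(-1,1)$, and has integral zero. Then

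$$
G_1=\theta^2\,\mathbb E\big[\psi(X^1)^2((X^1)^2-1)\big]<0 .
$$

Apply Theorem 3 with $\Delta\le|G_1|/2$ and $m$ a small multiple of $d/n$. If $|\hat R|\le m$ and $1\in\hat R$, then $t^2+\Delta<\theta^2\operatorname{Var}Y$, so all the other variables are selected, a contradiction. Hence the only relevant variable is missed unless at least a constant multiple of $d/n$ irrelevant ones are kept. In this regime the method is not a safe filter.

**Example 3 (A variable that affects only the noise).** Let $Y$ be $X^1$ times an independent random sign. Then $f_\rho=0$ but $G_1>0$, so $\hat R=\{1\}$ with high probability for a whole interval of thresholds.

### 5.2 Sample Complexity and Sparsity

When the gains are small, the lower bound on $n$ in (9) has the right order, and the constant can be computed.

**Theorem 4.** *Let the $X^a$ be i.i.d. with a fixed bounded law having mean zero, variance one and $\mu_4>1$. For each $d$, let $S$ be a nonempty set such that $(Y,(X^a)_{a\in S})$ is independent of the remaining variables. Assume that $|Y|\le M$ and that $\operatorname{Var}Y$ is bounded away from zero. Assume also that $G=\min_{a\in S}G_a$ is positive and tends to zero, and that $|S|$ and $1/G$ are $d^{o(1)}$. Define*

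$$
n^*=\frac{2\theta^4(\mu_4-1)\,\mathbb E\tilde Y^4}{G^2}\,\log d ,
$$

*and suppose that $n/n^*\to\chi\in(0,\infty)$ as $d\to\infty$. Then the probability that $\hat R=S$ for some $\tau,\nu$ tends to $1$ if $\chi>1$, and to $0$ if $\chi<1$.*

The paper [1] raises the possibility of a sample complexity that is logarithmic in $d$ and linear in the sparsity. Theorem 4 shows that the second property can fail. Take symmetric inputs and $Y=\sin\big(m^{-1/2}\sum_{a\le m}X^a\big)$, with $m\to\infty$ and $m=d^{o(1)}$. If $\varphi$ is the characteristic function of $X^a$, then for $a\le m$,

$$
\begin{aligned}
\operatorname{Cov}(Y,X^a)&=\mathbb E\big[X^a\sin(X^a/\sqrt m)\big]\,\varphi(1/\sqrt m)^{m-1}\sim(em)^{-1/2},\\
\operatorname{Cov}(Y^2,(X^a)^2)&=-\tfrac12\,\mathbb E\big[((X^a)^2-1)\cos(2X^a/\sqrt m)\big]\,\varphi(2/\sqrt m)^{m-1}\sim\frac{\mu_4-1}{e^2m}.
\end{aligned}
$$

Hence $n^*\asymp m^2\log d$. By Hoeffding's inequality, correlation screening needs only $O(m\log d)$ samples on this example.

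## 6 Discussion

With many more variables than samples, the derivative based estimator acts as a screening rule. It adds to the squared covariance a fourth moment term, whose weight is set by the kernel width. This term lets a convex least squares method find pure interactions from logarithmically many samples. It also makes the method sensitive to heteroscedastic noise, and it can hide relevant variables.

Several questions remain open.

- Our analysis needs $mn$ to be small compared with $d$. We do not describe dense solutions or the regime $n\gg d$.
- We treat only the Gaussian kernel with $\sigma^2\asymp d$, and we have not optimized $C$ and $\delta_0$. The accuracy of (7) at moderate dimensions deserves a numerical study.
- Theorems 1 and 2 suggest combining labeled and unlabeled points in the penalty, in order to keep the strengths of both scores.

## A Proofs of Section 4

**Proof of Proposition 1.** Differentiating any function of the form (4) gives

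$$
\sigma^2\nabla f(x_l)=\sum_iK_{li}(b_i+T_{li}x_i)-F_lx_l .\tag{11}
$$

In terms of columns, this reads

$$
\sigma^2\hat D_af=K\xi^a,\qquad\text{where }\ \xi^a:=\mathbf b^a-W\mathbf x^a .\tag{12}
$$

Now let $f=\hat f$. If $\hat D_af=0$, then $W\mathbf x^a=\mathbf b^a$, so $\|W\mathbf x^a\|_n\le1/(n\nu)$. Otherwise $\|\mathbf b^a\|_n=1/(n\nu)$ and $\mathbf b^a=-qK\xi^a$ for some $q>0$. Hence

$$
W\mathbf x^a=\big(I+(qK)^{-1}\big)\mathbf b^a=-(I+qK)\xi^a .
$$

Since $K$ is positive definite, the first equality gives $\|W\mathbf x^a\|_n>1/(n\nu)$. ∎

The second equality shows that

$$
\|\xi^a\|\le\|W\mathbf x^a\|,\tag{13}
$$

and this bound is trivial when $\hat D_af=0$.

Let $\Pi=\mathbf 1\mathbf 1^T/n$ and $Q=I-\Pi$. The score (2) can then be written as

$$
\hat s_a=\|(\Pi+\theta Q)\operatorname{Diag}(\mathbf y)\,Q\mathbf x^a\|_n .\tag{14}
$$

The following lemma is the core of the paper.

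**Lemma 1.** *Assume A1, A2 and $\delta\le\delta_0$. Let $f$ have the form (4), with $F+\lambda\alpha=\mathbf y$. Suppose that (13) holds for all $a$, and that $\xi^a\ne0$ for at most $m$ variables. Then, with $p=n\nu t$,*

$$
\big\|pW+(\Pi+\theta Q)\operatorname{Diag}(\mathbf y)\,Q\big\|\le CM\delta,\qquad\|F\|_\infty\le CM/p .
$$

**Proof.** All implied constants depend only on $u$. Error terms are measured in operator norm for matrices and in sup norm for vectors. The projections $\Pi$ and $Q$ are bounded in both senses. Set

$$
N=\|W\|+\|\alpha\|_\infty+\|F\|_\infty ,
$$

and write $\simeq$ for equality up to an error $O(\delta N)$.

*Step 1: the kernel matrix.* We use Schur's inequality $\|A\circ B\|\le\|A\|\,\|B\|$ [16]. By A2 and the binomial formula, the entrywise powers of $\Gamma$ satisfy $\|\Gamma^{\circ j}-u^jI\|\le(u+\epsilon)^j-u^j$ for $j\ge1$. Summing the exponential series gives

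$$
(e^{\Gamma_{li}})_{l,i}=\mathbf 1\mathbf 1^T+(e^u-1)I+O(\epsilon).
$$

Let $g_i=e^{-\Gamma_{ii}/2}=\sqrt\kappa+O(\epsilon)$. Since $K_{li}=g_lg_ie^{\Gamma_{li}}$, we get

$$
K=gg^T+(1-\kappa)I+O(\epsilon).\tag{15}
$$

The main term is at least $(1-\kappa)I$, and its inverse is $(1-\kappa)^{-1}\big(I-gg^T/(1-\kappa+\|g\|^2)\big)$. Moreover $gg^T/\|g\|^2=\Pi+O(\epsilon)$ and $\|g\|^2\asymp n$. For small $\delta_0$ it follows that

$$
(1-\kappa)K^{-1}=Q+O(\delta).\tag{16}
$$

Equation (15) and Schur's inequality also give, for every matrix $A$,

$$
K\circ A=\kappa A+(1-\kappa)\,I\circ A+O(\epsilon\|A\|).\tag{17}
$$

*Step 2: the matrix equation.* Let $P_{il}=\sigma^{-2}\langle b_i,x_l\rangle$. Then

$$
P=W\Gamma+\sigma^{-2}\sum_a\xi^a(\mathbf x^a)^T .
$$

By (13), the last term has norm at most $L^2mn\|W\|/\sigma^2$. Thus $P\simeq uW$.

Let $w_i=W_{ii}$, and define

$$
\beta_i=\alpha_i-P_{ii},\qquad h=\frac F{1-\kappa}-\alpha .
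$$

Then $\alpha\simeq\beta+uw$ and $T_{li}=\beta_i+P_{il}$. Definition (6) becomes

$$
W+\operatorname{Diag}\beta=K^{-1}\big(\operatorname{Diag}F-K\circ P^T\big).
$$

Inserting (16), (17) and $P\simeq uW$, and using $u\kappa=c(1-\kappa)$, we obtain

$$
W+cQW^T\simeq Q\operatorname{Diag}h-\Pi\operatorname{Diag}\beta .\tag{18}
$$

Recall that $W\Pi=0$. We examine three blocks of (18).

- Multiplying by $Q$ on both sides, $A=QWQ$ satisfies $A+cA^T\simeq Q\operatorname{Diag}(h)Q$. Subtract $c$ times the transposed relation. Since $c<1$, this gives $(1+c)A\simeq Q\operatorname{Diag}(h)Q$.
- Multiplying by $Q$ on the left and by $\Pi$ on the right, and transposing, gives $c\,\Pi WQ\simeq\Pi\operatorname{Diag}(h)Q$.
- Multiplying by $\Pi$ on both sides gives $\bar\beta\simeq0$.

Since $W=\Pi WQ+QWQ$, we conclude that

$$
W\simeq c^{-1}(\Pi+\theta Q)\operatorname{Diag}(h)\,Q,\qquad w\simeq\frac h{1+c},\qquad\bar\beta\simeq0 .\tag{19}
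$$

The second relation is the diagonal of the first. Indeed, after writing $Q=I-\Pi$, every term containing $\Pi$ has entries $O(N/n)$.

*Step 3: the radial derivative.* The entries of $K$ lie in $[0,1]$. By (12) and (13), for all $j,l$,

$$
|\langle x_j,\nabla f(x_l)\rangle|\le\sigma^{-2}\sum_aL\sqrt n\,\|\xi^a\|=O(\delta N).
$$

By (11), this means that

$$
\sum_iK_{li}\big(P_{ij}+(\beta_i+P_{il})\Gamma_{ij}\big)-\Gamma_{lj}F_l\simeq0 .\tag{20}
$$

Take $j=l$ and subtract (20) from the identity $F_l=\sum_iK_{li}(\beta_i+P_{il})$. This gives

$$
(1-\Gamma_{ll})F_l\simeq\sum_iK_{li}\big[(1-\Gamma_{il})\beta_i-\Gamma_{il}P_{il}\big].
$$

By A2, $\sum_{i\ne l}\Gamma_{il}^2\le\epsilon^2$. Hence $\sum_{i\ne l}|\Gamma_{il}P_{il}|\le\epsilon\|P\|$. Since $e^x(1-x)=1+O(x^2)$, we also have $K_{li}(1-\Gamma_{il})=g_lg_i+O(\Gamma_{il}^2)$ for $i\ne l$. Separating the term $i=l$, we get

$$
g_l\langle g,\beta\rangle\simeq(1-u)F_l-(1-u-\kappa)\beta_l+u^2w_l .
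$$

The right side is $O(N)$, so $\langle g,\beta\rangle=O(N)$. We may therefore replace the left side by $\zeta:=\sqrt\kappa\,\langle g,\beta\rangle$, which does not depend on $l$.

On the right, substitute $F\simeq(1-\kappa)(h+\beta+uw)$ and $w\simeq h/(1+c)$. Using $(1-u)(1-\kappa)+u=(1-\kappa)(1+c)$, we find

$$
(1-\kappa)(h+c\beta)\simeq\zeta\mathbf 1 .\tag{21}
$$

*Step 4: conclusion.* Applying $Q$ to (21) and using $\bar\beta\simeq0$ gives $c\beta\simeq-Qh$. Hence $c\alpha\simeq u\theta h-Qh$.

Put $\ell=\lambda+1-\kappa$. Then $\mathbf y=(1-\kappa)h+\ell\alpha$, and $p=\ell(1-u\theta)-u\kappa$ by (3). It follows that

$$
\frac c\ell\,\mathbf y\simeq-\frac p\ell\,Qh+\Big(u\theta+\frac{u\kappa}\ell\Big)\Pi h .
$$

Uniformly in $\lambda$, we have $p/\ell\ge1-u\theta-c>0$, and the coefficient of $\Pi h$ is at least $u\theta$. Since $\Pi\mathbf y=0$, applying $\Pi$ and $Q$ gives $h\simeq-c\,\mathbf y/p$.

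We have expressed each of $W$, $\alpha$ and $F$ as a bounded linear function of $h$, up to $O(\delta N)$. Therefore $N=O(M/p)+O(\delta N)$, and so $N=O(M/p)$ if $\delta_0$ is small. Substituting in (19) proves the lemma. ∎

**Proof of Theorem 1.** For any $f$ as in Lemma 1, equation (14) gives

$$
\big|\,p\|W\mathbf x^a\|_n-\hat s_a\big|\le\omega\qquad\text{for all }a.\tag{22}
$$

If $|\hat R|\le m$, the lemma applies to $\hat f$. By Proposition 1, $a\in\hat R$ exactly when $p\|W\mathbf x^a\|_n>t$, and (7) follows.

Suppose instead that $S=\{a:\hat s_a>t-\omega\}$ has at most $m$ elements. We use the primal–dual witness method [15]. Let $f$ minimize (1) over the closed subspace where $\hat D_af=0$ for all $a\notin S$. The orthogonal complement of this subspace is spanned by the representers of these finitely many constraints. Hence $f$ satisfies (4) and (5), except that no bound on $v_a$ is known for $a\notin S$.

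For $a\notin S$ we have $\xi^a=0$ by (12). For $a\in S$, the proof of (13) is unchanged. So Lemma 1 applies to $f$, and for $a\notin S$,

$$
\|v_a\|_n=n\nu\|W\mathbf x^a\|_n\le\frac{\hat s_a+\omega}t\le1 .
$$

Thus $f$ satisfies all the optimality conditions, and $f=\hat f$. In particular $|\hat R|\le m$, and the first case applies. ∎

**Proof of Theorem 2.** Index the unlabeled points by $U$ and the labeled points by $V$. The minimizer has the form (4), with the sum over all $2n$ points, where

$$
\alpha_U=0,\qquad b_j=0\ \ (j\in V),\qquad F_V+\lambda\alpha_V=\mathbf y .
$$

Define $K,\Gamma,T,P,F,\beta,g$ and $\mathbf x^a$ using all $2n$ points, and let $\mathbf b^a=(b_i^a)_{i\in U}$. Let $W=(W_U,W_V)$ be $K_{UU}^{-1}$ times the rows of $\operatorname{Diag}F-K\circ T$ indexed by $U$. Then $W\mathbf 1=0$. Equations (12) and (13) and Proposition 1 hold with $K_{UU}$ in place of $K$.

Let $p'=n\nu t'=\lambda+1-\kappa-u\kappa$, which is at least $1-\kappa-u\kappa>0$. It suffices to show, under the hypotheses of Lemma 1 on the $\xi^a$, that

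$$
p'W=\big(0,\,-\Pi\operatorname{Diag}\mathbf y\big)+O(M\delta).\tag{23}
$$

Indeed, (23) gives the analogue of (22), and the proof of Theorem 1 then applies unchanged. We keep the notation $N$ and $\simeq$. As in Step 2, $(P_{UU},P_{UV})\simeq uW$. The rows of $P$ indexed by $V$ vanish, so $\beta_V=\alpha_V$.

*The block $W_V$.* By definition, $W_V=-K_{UU}^{-1}K_{UV}\operatorname{Diag}\alpha_V$. By (15) and (16),

$$
K_{UV}=g_Ug_U^T\,\frac{g_Ug_V^T}{\|g_U\|^2}+O(\epsilon),\qquad
K_{UU}^{-1}g_Ug_U^T=\Pi+O(\delta).
$$

The fraction equals $\Pi+O(\epsilon)$, so $W_V\simeq-\Pi\operatorname{Diag}\alpha_V$. Write $\bar\alpha$ for the mean of $\alpha_V$. Then $W\mathbf 1=0$ gives $W_U\Pi\simeq\bar\alpha\,\Pi$.

*The block $W_U$.* Let $w$ be its diagonal and let $h=F_U/(1-\kappa)$. Equation (18) holds for $W_U$ and $\beta_U$, by the same derivation. Hence it also holds for $W_UQ$ and $\beta_U+\bar\alpha\mathbf 1$. The argument leading to (19) gives

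$$
\|W_UQ\|=O(\|h\|_\infty+\delta N),\qquad w\simeq\frac h{1+c},\qquad\bar\beta_U\simeq-\bar\alpha .
$$

Since $\alpha_U=0$, we have $c\beta_U\simeq-cuw\simeq-u\theta h$. Step 3 applies to $l\in U$, with sums over all $2n$ points, and yields (21) for $h$ and $\beta_U$. Therefore

$$
(1-\kappa)(1-u\theta)\,h\simeq\zeta\mathbf 1,\qquad c\bar\alpha\simeq u\theta\,\bar h .
$$

In particular $\zeta\simeq c_1\bar\alpha$, where $c_1>0$ depends only on $u$.

*The values at the labeled points.* Fix $j\in V$ and set $q_i=P_{ij}+\beta_i\Gamma_{ij}$. The vector $q$ has Euclidean norm $O(N)$. Apply (20) with any $l\in U$. Since $P_{jl}=0$, the Cauchy–Schwarz inequality gives $\sum_iK_{li}P_{il}\Gamma_{ij}\simeq0$. Also $\Gamma_{lj}F_l\simeq0$. Hence, by (15),

$$
0\simeq(Kq)_l\simeq g_l\langle g,q\rangle+(1-\kappa)q_l .
$$

Here $q_l\simeq uW_{lj}\simeq-u\alpha_j/n\simeq0$, so $\langle g,q\rangle\simeq0$. Now use the identity

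$$
F_j=g_j\langle g,\beta\rangle+g_j\langle g,q\rangle
+g_j\sum_ig_i\big[(e^{\Gamma_{ij}}-1-\Gamma_{ij})\beta_i+(e^{\Gamma_{ij}}-1)P_{ij}\big].
$$

The terms with $i\ne j$ sum to $O(\epsilon N)$, and $P_{jj}=0$. Thus $F_j\simeq\zeta+(1-\kappa-u\kappa)\alpha_j$.

*Conclusion.* We now have $\mathbf y\simeq p'\alpha_V+c_1\bar\alpha\mathbf 1$. Averaging gives $\bar\alpha\simeq0$. Consequently $\zeta$, $h$, $F_U$ and $W_U$ are all $\simeq0$, and $\alpha_V\simeq\mathbf y/p'$. As before $N=O(M/p')$, and (23) follows. ∎

## B Proofs of Section 5

The centered outputs are bounded by $2M$, so all scores are at most $\Lambda=4ML$. We begin with two probabilistic estimates. In this appendix, $C'$ denotes constants depending only on $u$, $L$ and $M$.

**Lemma 2.** *Assume A3.*

1. *If $rn\le d$, then A2 holds with $\epsilon=C'\sqrt{rn/d}$, with probability at least $1-2e^{-n}$.*
2. *For any nonempty set $S$ of variables and any $\eta\in(0,1]$, with probability at least $1-\eta/2$,*
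$$
\max_{a\in S}|\hat s_a^2-s_a^2|\le C'\sqrt{\log(2|S|/\eta)/n}.
$$

**Proof.** Fix a unit vector $v\in\mathbb R^n$. By Hoeffding's lemma, each $\langle v,\mathbf x^a\rangle$ is sub-Gaussian with parameter $L$, and its second moment is one. The sums $\sum_{a\in B}(\langle v,\mathbf x^a\rangle^2-1)$ over the blocks $B$ are therefore independent and centered, with sub-exponential norms $O(L^2|B|)$. Since $\sum_B|B|^2\le rd$, Bernstein's inequality [17, Theorem 2.8.1] gives

$$
\mathrm P\big(\big|\|\mathbf X^Tv\|^2/d-1\big|>L^2z\big)\le2\exp\big(-c_0(d/r)\min\{z^2,z\}\big)
$$

with an absolute constant $c_0>0$. Take $z$ to be a large multiple of $\sqrt{rn/d}$, and use a union bound over a $1/4$-net of the sphere with at most $9^n$ points. The norm of a symmetric matrix is at most twice the maximum absolute value of its quadratic form on such a net. This proves the first claim.

For the second, $\hat s_a^2$ is a fixed polynomial in the sample means of the bounded variables $Y^j(X^a)^l$, with $0\le j,l\le2$. The quantity $s_a^2$ is the same polynomial in their expectations. Hoeffding's inequality and a union bound conclude the proof. ∎

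**Proof of Theorem 3.** For $C_1$ large, Lemma 2 and (9) show that, with probability at least $1-\eta$,

$$
\delta\le\delta_0,\qquad\omega(2\Lambda+\omega)\le\Delta/2,\qquad\max_a|\hat s_a^2-s_a^2|\le\Delta/2 .
$$

We work on this event. If $\hat s_a>t-\omega$, then $t^2<(\hat s_a+\omega)^2\le s_a^2+\Delta$. If $s_a^2>t^2+\Delta$, then $\hat s_a^2>t^2+\Delta/2$. This forces $t<\Lambda$, and so $\hat s_a>t+\omega$. The first implication shows that Theorem 1 applies, and the two together turn (7) into the claim. ∎

**Proof of Corollary 1.** By multilinearity, $\tilde Y=A+X^a\,\partial_af_\rho(X)$, where the pair $(A,\partial_af_\rho(X))$ is independent of $X^a$. The odd moments of $X^a$ vanish, so

$$
\operatorname{Cov}(Y,X^a)=\mathbb E\,\partial_af_\rho,\qquad
\operatorname{Cov}\big(\tilde Y^2,(X^a)^2\big)=(\mu_4-1)\,\mathbb E\big[(\partial_af_\rho)^2\big].
$$

This proves (10). Multilinear monomials are orthonormal, so $G_a>0$ on $R_\rho$ and $G_a=0$ elsewhere.

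For the first part, apply Theorem 3 with $m=|R_\rho|$, $\eta=1/d$ and $\Delta=\min\{1,\frac14\min_{a\in R_\rho}G_a\}$. If $t^2-\theta^2\operatorname{Var}Y\in[\Delta,2\Delta]$, both sets enclosing $\hat R$ equal $R_\rho$.

For the second part, Lemma 2 applied to the $2n$ inputs allows $\omega=o(n^{-1/2})$, with probability tending to one. On this event, by Theorem 2, $\hat R'=R_\rho$ implies

$$
\hat s_a'>\max_{b\notin R_\rho}\hat s_b'-2\omega .
$$

For the given $a$ we have $\operatorname{Cov}(Y,X^a)=0$, so $\sqrt n\,\hat s_a'=O_P(1)$. Conditionally on the outputs, the variables $\sqrt n\,\hat s_b'$ with $b\notin R_\rho$ are i.i.d. By the Lindeberg central limit theorem, their law approaches that of $|\mathcal N(0,\operatorname{Var}Y)|$. Their maximum therefore tends to infinity in probability, and the displayed inequality has vanishing probability. ∎

**Proof of Theorem 4.** We have $n\asymp G^{-2}\log d=d^{o(1)}$. By Lemma 2, with probability tending to one, Theorem 1 applies with $m=|S|$ and $\omega=o(G)$. Since $\log(2|S|)=o(\log d)$, the same lemma gives

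$$
\min_{a\in S}\hat s_a^2=\theta^2\operatorname{Var}Y+G+o_P(G).\tag{24}
$$

Conditionally on the outputs, the columns $\mathbf x^b$ with $b\notin S$ are i.i.d. By Hoeffding's inequality, the sample means of $x_i^b$, $y_ix_i^b$ and $y_i^2x_i^b$ are $O_P(\sqrt{\log d/n})=O_P(G)$, uniformly in $b$. In the expansion of (2), these means occur only in products of two. Also $\|\mathbf y\|_n^2=\operatorname{Var}Y+o_P(G)$. Hence, uniformly in $b\notin S$,

$$
\hat s_b^2=\theta^2\operatorname{Var}Y+\theta^2Z_b/n+o_P(G),\qquad Z_b=\sum_iy_i^2\big((x_i^b)^2-1\big).
$$

The conditional variance of $Z_b$ is

$$
V_n=(\mu_4-1)\sum_iy_i^4=(1+o_P(1))\,n(\mu_4-1)\,\mathbb E\tilde Y^4 .
$$

We use Kolmogorov's exponential bounds [18, Theorem 5.2.2] in the following form. Let $Z$ be a sum of $n$ independent, centered, uniformly bounded variables, with variance $V_n\asymp n$. If $z\to\infty$ and $z=o(\sqrt n)$, then

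$$
\log\mathrm P\big(Z>z\sqrt{V_n}\big)=-(1+o(1))\,z^2/2 .
$$

Apply this conditionally on the outputs, with $z=(1\pm\gamma)\sqrt{2\log d}$ for any fixed $\gamma\in(0,1)$. This is allowed because $\log d/n\to0$. The expected number of $Z_b$ exceeding the larger level tends to zero, while for the smaller level it tends to infinity. By conditional independence, $\max_bZ_b=(1+o_P(1))\sqrt{2V_n\log d}$. Together with (24) and the definition of $n^*$, this gives

$$
\min_{a\in S}\hat s_a^2-\max_{b\notin S}\hat s_b^2=\big(1-\chi^{-1/2}+o_P(1)\big)\,G .
$$

The scores are at most $\Lambda$, and $\omega=o(G)$. So, with probability tending to one, the difference $\min_{a\in S}\hat s_a-\max_{b\notin S}\hat s_b$ exceeds $2\omega$ if $\chi>1$, and is below $-2\omega$ if $\chi<1$.

In the first case, choose $\tau,\nu$ so that $t$ lies midway between these two scores. Theorem 1 then gives $\hat R=S$. In the second case, $\hat R=S$ would contradict (7), whatever the values of $\tau$ and $\nu$. ∎
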